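\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bbK}{\mathbb K}
\newcommand{\bbA}{\mathbb A}
\newcommand{\cX}{\mathcal X}
\newcommand{\bA}{\mathbf A}
\newcommand{\bD}{\mathbf D}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bfm}{\mathbf m}
\newcommand{\bfe}{\mathbf e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\DeclareMathOperator{\ov}{ov}

\title{Optimal graph clustering with unknown latent geometry at every sparsity}
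\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{05C80, 60J80, 62H30}
\keywords{Block model, latent geometry, Kesten--Stigum threshold, almost exact recovery, spectral clustering}

\begin{document}
\begin{abstract}
We determine how accurately two communities can be recovered in the block latent-space model, where an unobserved and inhomogeneous geometry confounds the edges. Avrachenkov, Sibemberg and Van Werde proved almost exact recovery at superlogarithmic degree, given suitable tuning parameters. Under the same assumptions on the geometry, we give a polynomial-time algorithm whose only input is the graph and which labels the asymptotically optimal fraction of nodes correctly at every sparsity, including bounded degree. No estimator does better, even if it is told the kernel and all latent positions. In particular, almost exact recovery is possible if and only if the average degree diverges, and weak recovery has a sharp Kesten--Stigum threshold given by the leading eigenvalue of the kernel.
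\end{abstract}
\maketitle

\section{Introduction}

Whether two people know each other depends on the groups they belong to, and also on where they live. An analyst looking for the groups often sees only the network, and does not know how location affects it. Such networks also tend to be very sparse. The collaboration graphs examined in \cite{ASV}, for instance, have over twelve thousand nodes and average degrees below seven.

Avrachenkov, Bobu and Dreveton \cite{ABD} showed, for dense graphs on a torus, that geometry can push the eigenvector carrying the communities away from the top of the spectrum. Avrachenkov, Sibemberg and Van Werde \cite{ASV} extended this picture to the \emph{block latent-space model}. There, nodes have positions in a general connected compact set, and two nodes at $x$ and $y$ are adjacent with probability $\rho_n aK(x,y)$ or $\rho_n bK(x,y)$, according to whether they share a community. Their main result \cite[Theorem 4.1]{ASV} states that a density-based spectral algorithm mislabels $o(n)$ nodes when $n\rho_n/\ln n\to\infty$. It needs a window containing the informative eigenvalue and two model-dependent constants. They suggest that other algorithms may reach sparser graphs, and they ask for sharp information-theoretic thresholds.

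Our aim is to find the best possible accuracy in this model and to attain it. Theorem \ref{thm:main} gives a parameter-free polynomial-time algorithm that, for \emph{every} sequence $\rho_n$, labels a fraction
\[
\tfrac12\bigl(1+\Omega(n\rho_n)\bigr)+o(1)
\]
of the nodes correctly. Here $\Omega$ is the value of a reconstruction problem on a multi-type tree. By Proposition \ref{prop:upper}, this fraction cannot be exceeded even when the model and the positions are revealed. Two sharp thresholds follow. Almost exact recovery is possible precisely when $n\rho_n\to\infty$. When $n\rho_n\to\lambda$, one can beat a random guess precisely when
\[
\lambda\kappa_*(a-b)^2>2(a+b),
\]
where $\kappa_*$ is the greatest eigenvalue of the integral operator with kernel $K$. We need no assumption beyond those of \cite{ASV}. The kernel may have infinite rank, expected degrees may vary with position, and the informative eigenvalue may be repeated.

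At bounded degree, spectral embeddings remain noisy and do not form separated clouds. Two observations get around this. The first is that a Frobenius norm bound already confines the signal to an eigenspace of dimension $n/(\ln n)^7$, which is small enough to be searched using held-out nodes. This reaches the threshold without any estimate on the edge of the bulk spectrum. The second is that the informative eigenfunction has the same absolute value as the Perron eigenfunction. On a connected space this property identifies it, and the property can be tested by counting stars with four leaves. A local Bayesian step then brings the accuracy up to $\Omega$.

\subsection*{Additional literature}
For constant $K$, the weak recovery threshold was predicted in \cite{DKMZ} and proved in \cite{MNS15,Mas,MNS18}. The optimal accuracy was attained at strong signal by Mossel, Neeman and Sly \cite{MNS16}, and down to the threshold through the work of Yu and Polyanskiy \cite{YP}. Gulikers, Lelarge and Massouli\'e \cite{GLM1,GLM2} found the threshold for kernels of rank one. Non-backtracking spectra of more general low-rank models are described in \cite{BLM,SM20}. These spectral results do not say which direction among the outlying eigenvectors represents communities rather than geometry.

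Closest to our spectral step is the work of Abbe, Li and Sly \cite{ALS}, who estimate the leading part of a graphon at bounded degree. They assume constant expected degree and simple outlying eigenvalues, and their target is the graphon rather than the node labels. Geometric block models with \emph{observed} positions and shrinking connection range are studied in \cite{ABS,AKL,GJ}, among others.

Several of our tools are borrowed. Spectral clustering with the distance matrix is analyzed in \cite{ABRS,SM19}. Estimating moments of eigenfunctions by weighted star counts on held-out data comes from \cite{ALS}, and our fourth-order criterion is an analogue of the constant modulus criterion of signal processing \cite{God}. Removing a ball before computing an initial estimate is the strategy of \cite{MNS16}, and the upper bound follows the tree comparison of \cite{MNS15,MNS16}. Lemma \ref{lem:robust} adapts the method of \cite{YP}, which builds on \cite{EKPS}, to a continuum of types.

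\subsection*{Outline}
The model is recalled in Section \ref{sec:model}. Section \ref{sec:limit} defines $\Omega$ and states its properties, and Section \ref{sec:alg} contains the algorithm and the main theorem. Sections \ref{sec:proofprop} and \ref{sec:proofthm} give the proofs.

\section{Model definition and assumptions}\label{sec:model}

Let $\mu$ be a probability measure on a compact subset $\cX$ of a Euclidean space, let $K:\cX^2\to[0,1]$ be symmetric and measurable, and let $a,b\in[0,1]$. None of these depends on $n$. The nodes $v\le n$ have independent \emph{types} $Z_v=(X_v,\sigma_v)$ with law $\pi:=\mu\otimes\operatorname{Unif}\{\pm1\}$. We call $X_v$ the position and $\sigma_v$ the label. Given the types, each pair $\{v,w\}$ is independently an edge of $G$ with probability $\rho_nW(Z_v,Z_w)$, where $\rho_n\in[0,1]$ and
\begin{equation}\label{eq:W}
W\bigl((x,s),(y,s')\bigr):=\frac{a+b}{2}K(x,y)(1+\theta ss'),\qquad \theta:=\frac{a-b}{a+b}.
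\end{equation}
Thus $W=aK$ within a community and $W=bK$ across. We write $\bA$ for the adjacency matrix.

The \emph{overlap} of an estimate $\tilde\sigma\in\{\pm1\}^n$ is $\ov(\tilde\sigma):=n^{-1}|\sum_v\tilde\sigma_v\sigma_v|$. After the better of the two ways of naming the communities, the fraction of correct labels is $(1+\ov(\tilde\sigma))/2$.

\subsection{Assumptions}
The following are Assumptions 2.4--2.6 of \cite{ASV}. They are in force throughout.

\begin{assumption}\label{ass:conn}
The set $\cX$ is connected and equals the support of $\mu$.
\end{assumption}
\begin{assumption}\label{ass:cont}
The map $x\mapsto K(x,\cdot)$ from $\cX$ to $L^2(\mu)$ is continuous.
\end{assumption}
\begin{assumption}\label{ass:pos}
We have $a\ne b$, and $\int K(x,y)\dd\mu(y)>0$ for all $x\in\cX$.
\end{assumption}

\section{Limiting overlap}\label{sec:limit}

Let $\bbK$ and $\bbA$ be the integral operators with kernels $K$ on $L^2(\mu)$ and $W$ on $L^2(\pi)$. The greatest eigenvalue $\kappa_*$ of $\bbK$ has a continuous, strictly positive eigenfunction $\varphi$; see Lemma \ref{lem:perron}. We normalize it by $\int\varphi\dd\mu=1$ and set
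\[
\psi(x,s):=s\varphi(x),\qquad \chi:=\int\varphi^2\dd\mu,\qquad \alpha:=\frac{a+b}{2}\kappa_*,\qquad
\lambda_c:=\frac1{\alpha\theta^2}=\frac{2(a+b)}{(a-b)^2\kappa_*}.
\]
Functions of the position are also viewed as functions of the type, and $s$ denotes the label coordinate. For a function $f$ of the position, \eqref{eq:W} gives
\begin{equation}\label{eq:sectors}
\bbA f=\tfrac{a+b}2\bbK f,\qquad \bbA(sf)=\theta s\,\bbA f.
\end{equation}
In particular, $\bbA\varphi=\alpha\varphi$ and $\bbA\psi=\alpha\theta\psi$.

For $\lambda\ge0$, consider the random tree whose root $o$ has type distributed as $\pi$, and in which the children of a node of type $z$ form a Poisson process with intensity $\lambda W(z,z')\pi(\mathrm dz')$. Let $\partial_j$ be its $j$th generation. By \eqref{eq:W}, one can first generate the shape and the positions, and afterwards \emph{broadcast} the labels: the root label is uniform, and each child independently copies its parent with probability $(1+\theta)/2$. Given the shape, the labels are therefore independent of the positions. Define
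\[
\Omega_j(\lambda):=\E\bigl|\E[\sigma_o\mid \text{shape},\ (\sigma_w)_{w\in\partial_j}]\bigr|,\qquad
\Omega(\lambda):=\lim_{j\to\infty}\Omega_j(\lambda).
\]
The limit exists because $\Omega_j$ is nonincreasing in $j$, by the Markov property and Jensen's inequality.

\begin{proposition}\label{prop:Omega}
The function $\Omega$ is continuous on $[0,\infty)$. It vanishes on $[0,\lambda_c]$, takes values in $(0,1)$ on $(\lambda_c,\infty)$, and tends to $1$ as $\lambda\to\infty$.
\end{proposition}

An \emph{informed estimator} is a possibly randomized estimator that may use $G$, all positions $X_v$, and the parameters $\mu,K,a,b,\rho_n$.

\begin{proposition}\label{prop:upper}
For every sequence $\rho_n$, every informed estimator $\tilde\sigma$ and every $\delta>0$,
\[
\mathbb P\bigl(\ov(\tilde\sigma)>\Omega(n\rho_n)+\delta\bigr)\to0.
\]
\end{proposition}

\begin{example}
Let $\mu$ be uniform on a circle of length one, and let $K$ be the indicator that the arc distance is at most $\varrho<1/2$. Then $\kappa_*=2\varrho$ and $\lambda_c=(a+b)/(\varrho(a-b)^2)$. If $\theta=\sin(2\pi\varrho)/(2\pi\varrho)$, then $\psi$ shares its eigenvalue with two purely geometric eigenfunctions, as in \cite[Example 4.3]{ASV}. Our results include this case.
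\end{example}

\begin{remark}
We have $\kappa_*\ge\iint K\dd\mu\dd\mu$, with equality only if $\bbK1$ is constant. So, for fixed $\theta$, any variation of the expected degree with position strictly lowers the average degree at which $\Omega$ becomes positive.
\end{remark}

\section{Spectral clustering algorithm}\label{sec:alg}

We recognize $\psi$ by its shape, which avoids having to locate its eigenvalue. Put
\begin{equation}\label{eq:J}
J(g):=\int(g^2-\varphi^2)^2\dd\pi+\Bigl(\int g\dd\pi\Bigr)^2.
\end{equation}
If $g$ is continuous and $J(g)=0$, then $g/\varphi$ is continuous with values in $\{\pm1\}$. By Assumption \ref{ass:conn} it is constant on each copy of $\cX$, and the second term forces the two constants to differ. Hence
\begin{equation}\label{eq:zeros}
\text{the only continuous zeros of $J$ are $\psi$ and $-\psi$.}
\end{equation}
The algorithm minimizes an empirical version of $J$ and then refines the result locally.

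\subsection{Moment-based clustering with local refinement}
All tuning parameters are functions of $n$ alone:
\[
L:=\lceil\ln n\rceil,\quad h:=\lceil n/L\rceil,\quad \ell:=\lceil(\ln L)^2\rceil,\quad r:=\lceil(\ln L)^{1/4}\rceil,\quad t:=r^2.
\]
Reserve four disjoint sets $H_0,\dots,H_3$ of $h$ nodes each, and let $V$ be the set of remaining nodes. Vectors indexed by a subset of $V$ are extended by zero. For $u_1,\dots,u_j\in\R^V$, define the weighted star count
\[
M_i(u_1,\dots,u_j):=\frac1h\sum_{v\in H_i}\ \sum_{\substack{w_1,\dots,w_j\in V\\ \text{distinct}}}\ \prod_{k=1}^j\bA_{v,w_k}u_k(w_k).
\]

\begin{algo}[Spectral step]\label{alg:spec}
The input is a set $U\subseteq V$ of $N$ nodes and the graph induced on $U\cup H_1\cup H_2\cup H_3$. Put $k_1:=\lceil N/L^7\rceil$ and $k_2:=\lceil\sqrt L\rceil$.
\begin{enumerate}
\item Let $\bD_{v,w}$ be the indicator that $v,w\in U$ have distance exactly $\ell$ in $G[U]$. Set $p:=N\bD\mathbf 1/(\mathbf 1^{\top}\bD\mathbf 1)$, $\hat d:=M_2(p)$ and $\hat\chi:=M_2(p,p)/\hat d^{\,2}$.
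\item Let $\bY$ have as columns orthonormal eigenvectors for the $k_1$ eigenvalues of $\bD$ of greatest modulus. Obtain $\bar\bY$ by setting to zero each row of squared norm above $L^{-5}$. For $\zeta\in\R^{k_1}$, write $u(\zeta):=\sqrt N\,\bar\bY\zeta$.
\item Compute orthonormal eigenvectors for the $k_2$ greatest eigenvalues of the form $\hat Q(\zeta,\zeta'):=M_1(u(\zeta),u(\zeta'))$. Let $\Gamma$ be the set of their linear combinations with coefficients in $L^{-1}\mathbb Z\cap[-L,L]$.
\item Let $\hat u:=u(\hat\zeta)$, where $\hat\zeta$ minimizes $\hat J(u(\zeta))+L^{-1/2}|\zeta|^2$ over $\Gamma$ and
\[
\hat J(u):=\hat d^{\,-4}M_2(u-p,u-p,u+p,u+p)+\hat d^{\,-2}M_2(u)^2.
\]
\item Let $\hat\theta$ be the point of $[-1,1]$ nearest to
\[
\frac{N}{h(h-1)\hat\chi\hat d^{\,3}}\sum_{v,v'\in H_3}\bA_{v,v'}(\bA\hat u)_v(\bA\hat u)_{v'}.
\]
Return $(\hat u,\hat d,\hat\chi,\hat\theta)$.
\end{enumerate}
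\end{algo}

For a rooted tree of depth at most $r+t$ and $w\in\partial_r$, let $\partial(w)$ be the set of descendants of $w$ in $\partial_{r+t}$. Let $\mathbb Q_{\vartheta,\gamma}$ be the law under which labels are broadcast on this tree with parameter $\vartheta$, and one observes $\xi_w=\gamma\sum_{y\in\partial(w)}\sigma_y+\mathcal N_w$ for $w\in\partial_r$. Here and below, the $\mathcal N_w$ are independent standard Gaussians.

\begin{algo}[Clustering]\label{alg:main}
The input is $G$.
\begin{enumerate}
\item Let $\hat\rho$ be the edge density of $G[H_0]$. Delete $H_0$, and retain each remaining edge independently with probability $\min\{1,r/(n\hat\rho)\}$. The next steps use this thinned graph.
\item Run Algorithm \ref{alg:spec} with $U=V$, and call the resulting vector $\hat u^0$.
\item For each $v\in V$, let $B$ be the subgraph induced by the ball of radius $r+t$ about $v$ in $G[V]$. If $B$ is a tree with at most $L$ nodes, do the following.
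\begin{enumerate}
\item Run Algorithm \ref{alg:spec} with $U=V\setminus B$ to get $(\hat u,\hat d,\hat\chi,\hat\theta)$.
\item For $w\in\partial_r$, set $\hat S_w:=\hat d^{\,-1}(\hat d\hat\theta)^{-t}\sum_{y\in\partial(w)}(\bA\hat u)_y$ and $\xi_w:=\hat S_w+\mathcal N_w$.
\item With $\hat\gamma:=\hat\chi(\hat d\hat\theta)^{-t}$, let $\check\sigma_v$ be the more likely root label given $\xi$ under $\mathbb Q_{\hat\theta,\hat\gamma}$ on $B$. Break a tie with a fair coin.
\item Set $\hat\sigma_v:=\check\sigma_v\operatorname{sign}M_3(\hat u^0,\hat u)$.
\end{enumerate}
\item Give label $+1$ to all other nodes, including those for which a step above is undefined or the sign is zero. Return $\hat\sigma$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:main}
Let $\rho_n\in[0,1]$ be an arbitrary sequence. Algorithm \ref{alg:main} runs in polynomial time, and its output has the following properties.
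\begin{description}
\item[(a) Optimal overlap] $\ov(\hat\sigma)-\Omega(n\rho_n)\to0$ in probability. Thus $\hat\sigma$ attains the bound for informed estimators in Proposition \ref{prop:upper}.
\item[(b) Almost exact recovery] If $n\rho_n\to\infty$, then $\ov(\hat\sigma)\to1$ in probability. Otherwise, no informed estimator has this property.
\item[(c) Weak recovery] If $\liminf n\rho_n>\lambda_c$, then $\mathbb P(\ov(\hat\sigma)\ge\delta)\to1$ for some $\delta>0$. If $\limsup n\rho_n\le\lambda_c$, then the overlap of every informed estimator tends to zero in probability.
\end{description}
\end{theorem}

Part (b) yields the conclusion of \cite[Theorem 4.1]{ASV} under the weakest possible condition on $\rho_n$, and without prior information on the model.

\begin{remark}\label{rem:time}
Running time is counted in real arithmetic, with eigendecompositions and Gaussian sampling available as usual. It is polynomial because $|\Gamma|=(2L^2+1)^{k_2}=n^{o(1)}$, each star count has at most $n^5$ terms, and each posterior is a sum over at most $2^L\le2n$ labelings. The tuning is chosen for the asymptotic proof, and we make no claim about performance at practical sizes.
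\end{remark}

\section{Proof of Propositions \ref{prop:Omega} and \ref{prop:upper}}\label{sec:proofprop}

We write $d:=\lambda\alpha$, so that $\lambda>\lambda_c$ means $d\theta^2>1$. In that case also $\lambda\ge d\ge|d\theta|>1$. Fix an arbitrary $\lambda_0>\lambda_c$. Positive constants $C,c$ may change between lines and depend only on $\mu,K,a,b,\lambda_0$. We abbreviate ``asymptotically almost surely'' to a.a.s.

\subsection{Moments on the tree}
The first lemma slightly extends \cite[Lemmas 6.6 and 6.7]{ASV}.

\begin{lemma}\label{lem:perron}
The eigenvalue $\kappa_*=\|\bbK\|$ is simple and has a continuous, strictly positive eigenfunction. For bounded $f$ and $j\ge0$,
\begin{equation}\label{eq:gap}
\bigl\|\kappa_*^{-j}\bbK^jf-\chi^{-1}\langle f,\varphi\rangle\varphi\bigr\|_\infty\le Ce^{-cj}\|f\|_\infty.
\end{equation}
\end{lemma}
\begin{proof}
By Cauchy--Schwarz and Assumption \ref{ass:cont}, $\bbK$ maps the unit ball of $L^2$ to a uniformly bounded, equicontinuous family. The same holds for $\bbA$.

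Let $f$ be an eigenfunction with eigenvalue $\pm\|\bbK\|$, taken continuous. Since $\langle|f|,\bbK|f|\rangle\ge|\langle f,\bbK f\rangle|$, we have $\bbK|f|=\|\bbK\||f|$. This holds everywhere, because $\mu$ has full support. The kernel $K_2(x,y)=\langle K(x,\cdot),K(y,\cdot)\rangle$ of $\bbK^2$ is continuous, and it is positive on the diagonal by Assumption \ref{ass:pos}. If $f(x)=0$, then $\int K_2(x,y)|f(y)|\dd\mu(y)=0$, so $f$ vanishes near $x$. The zero set of $f$ is thus open and closed, hence empty.

It follows that $f$ has constant sign and that its eigenvalue is positive. Two such functions cannot be orthogonal. By compactness, $\bbK$ therefore has norm strictly less than $\kappa_*$ on $\varphi^\perp$. Together with $\|\bbK f\|_\infty\le\|f\|_2$, this gives \eqref{eq:gap}.
\end{proof}

Let $S_j(f):=\sum_{w\in\partial_j}f(Z_w)$, and let a subscript $z$ denote conditioning on the root type. The next lemma is the second moment computation of Kesten and Stigum \cite{KS} in our setting.

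\begin{lemma}\label{lem:moments}
For all $\lambda\ge\lambda_0$, $j\ge0$ and $z$,
\begin{gather}
\E_z\frac{S_j(\psi)}{(d\theta)^j}=\psi(z),\qquad
\operatorname{Var}_z\frac{S_j(\psi)}{(d\theta)^j}\le\frac{C}{d\theta^2-1},\label{eq:mom1}\\
\E_z\Bigl(\frac{S_j(1)}{d^j}\Bigr)^2\le C,\qquad
\E_z\Bigl(\frac{S_j(\psi-\chi s)}{(d\theta)^j}\Bigr)^2\le Ce^{-cj}.\label{eq:mom2}
\end{gather}
\end{lemma}
\begin{proof}
Condition on the first generation and use the mean and variance of a compound Poisson sum. By induction, $\E_zS_j(f)=(\lambda\bbA)^jf(z)$ and
\[
\E_zS_j(f)^2=\sum_{i=0}^j(\lambda\bbA)^i\Bigl[\bigl((\lambda\bbA)^{j-i}f\bigr)^2\Bigr](z),
\]
where the term $i=0$ is the squared mean. Moreover $(\lambda\bbA)^i1\le Cd^i$ by \eqref{eq:gap}. After normalization, the $i$th term is at most $C(d\theta^2)^{-i}$ for $f=\psi$, and at most $Cd^{-i}$ for $f=1$. For $f=s(\varphi-\chi)$ it is at most $C(d\theta^2)^{-i}e^{-c(j-i)}$, by \eqref{eq:sectors}, \eqref{eq:gap} and $\langle\varphi-\chi,\varphi\rangle=0$. Now sum over $i$.
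\end{proof}

\subsection{Reconstruction from a noisy boundary}
A \emph{message} is a symmetric random variable $m\in[-1,1]$, considered up to equality in law. It represents the posterior mean of a uniform sign $\sigma$ given some observation. For any statistic $F$ of that observation, Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
\E|m|\ge\E m^2\ge(\E\,\sigma F)^2/\E F^2.
\end{equation}
Write $m\preceq m'$ if $\E f(m)\le\E f(m')$ for all continuous convex $f$. By symmetry, it suffices to check this for $f=|\cdot|\vee\tau$ with $\tau\in[0,1]$.

By Bayes' rule, two observations that are independent given $\sigma$, with messages $m$ and $m'$, combine into the message $m\star m'$ defined by
\[
\E f(m\star m')=\E\Bigl[(1+mm')f\Bigl(\frac{m+m'}{1+mm'}\Bigr)\Bigr].
\]
On the right, $m$ and $m'$ are independent, and the integrand is zero when $mm'=-1$. For convex $f$, the integrand is convex in each variable, being a perspective function composed with an affine map. Hence $\star$ preserves $\preceq$. We also need
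\begin{align}
\eta(m\star m')&\preceq(\eta m)\star(\eta m')\qquad(0\le\eta\le1),\label{eq:stringy}\\
1-\E(m\star m')^2&\ge(1-\E m^2)(1-\E m'^2).\label{eq:chi}
\end{align}
The first is the stringy tree lemma of \cite{EKPS}. To check both, condition on $|m|=u$ and $|m'|=u'$. Then $|m\star m'|$ equals $(u+u')/(1+uu')$ with probability $(1+uu')/2$, and otherwise it equals $|u-u'|/(1-uu')$, which is no larger. Therefore
\[
\E\bigl(\eta|m\star m'|\vee\tau\bigr)=\max\Bigl\{\tau,\ \eta(u\vee u'),\ \tfrac12\bigl(\eta(u+u')+\tau(1-uu')\bigr)\Bigr\}.
\]
For $(\eta m)\star(\eta m')$ one gets the same expression with $uu'$ replaced by $\eta^2uu'$, which proves \eqref{eq:stringy}. The left side of \eqref{eq:chi} becomes $(1-u^2)(1-u'^2)/(1-u^2u'^2)$, read as zero if $uu'=1$. This proves \eqref{eq:chi}.

For a measurable family of messages $\bfm=(m_x)_{x\in\cX}$, define
\[
(\Phi\bfm)_x:=(\theta m^{(1)})\star\dots\star(\theta m^{(\Delta)}).
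\]
Here $\Delta$ is Poisson with mean $\lambda\bbA1(x)$, each $m^{(i)}$ is the mixture of the $m_y$ with weights proportional to $K(x,y)\mu(\mathrm dy)$, and an empty product is $0$. The map $\Phi$ preserves the pointwise order $\preceq$.

Suppose that the shape and positions of the first $j$ generations are revealed, and that each $w\in\partial_j$ supplies a conditionally independent observation of $\sigma_w$ with message $m_{X_w}$. Then $(\Phi^j\bfm)_x$ is the resulting message for a root at $x$. Let $\bfe$ be the family of uniform signs, which represents perfect observations, and put $\bfe^j:=\Phi^j\bfe$. Revealing positions does not change the posterior that defines $\Omega_j$, so $\Omega_j=\int\E|e^j_x|\dd\mu(x)$. By \eqref{eq:CS} and \eqref{eq:mom1}, for $\lambda\ge\lambda_0$,
\begin{equation}\label{eq:lower}
\E|e^j_x|\ge\frac{\varphi(x)^2}{\varphi(x)^2+C/(d\theta^2-1)}\ge c.
\end{equation}

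\begin{lemma}\label{lem:robust}
For all $\eta_0,\delta\in(0,1/3)$ there is $j_0$ with the following property. If $\lambda\ge\lambda_0$, $j\ge j_0$ and $\inf_x\E|m_x|\ge\eta_0$, then
\[
\int\E|(\Phi^j\bfm)_x|\dd\mu(x)\ge\Omega_j(\lambda)-3\delta.
\]
\end{lemma}
\begin{proof}
Iterating \eqref{eq:stringy} shows that
\begin{equation}\label{eq:weak}
\Phi(\eta\bfe^j)\succeq\eta\bfe^{j+1}\qquad(0\le\eta\le1),
\end{equation}
and this holds conditionally on each value of $\Delta$. We show that large values of $\Delta$ give a uniform gain when $\eta\in[\eta_0,1-3\delta]$.

By \eqref{eq:lower}, each of the $\Delta$ observations combined in $\Phi(\eta\bfe^j)_x$ predicts the root label with probability at least $(1+c|\theta|\eta_0)/2$. A majority vote then shows that $\E[\,|\Phi(\eta\bfe^j)_x|\mid\Delta]\ge1-\delta$ whenever $\Delta\ge\Delta_0$, for some $\Delta_0$ independent of $x,j,\lambda,\eta$. Since $\min_x\bbA1(x)>0$, we have $\mathbb P(\Delta\ge\Delta_0)\ge p_0$ for some $p_0>0$, again uniformly.

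Let $\tau\le1-2\delta$. Then $\eta|e^{j+1}_x|\vee\tau\le1-2\delta$. Using \eqref{eq:weak} on $\{\Delta<\Delta_0\}$, we get
\[
\E\bigl(|\Phi(\eta\bfe^j)_x|\vee\tau\bigr)\ge\E\bigl(\eta|e^{j+1}_x|\vee\tau\bigr)+\delta p_0\ge\E\bigl((\eta+\delta p_0)|e^{j+1}_x|\vee\tau\bigr).
\]
For $\tau>1-2\delta$, the last expression equals $\tau$ and is again at most the first. Hence $\Phi(\eta\bfe^j)\succeq(\eta+\delta p_0)\bfe^{j+1}$.

Jensen's inequality gives $\bfm\succeq\eta_0\bfe$. Each application of $\Phi$ raises the factor by $\delta p_0$ until it exceeds $1-3\delta$, and \eqref{eq:weak} preserves it afterwards. So $\Phi^j\bfm\succeq(1-3\delta)\bfe^j$ for $j\ge1/(\delta p_0)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Omega}]
The functions $q_j(x):=\E(e^j_x)^2$ decrease to a limit $q$. By \eqref{eq:chi} and the Poisson generating function, $q\le1-\exp(-\theta^2\lambda\bbA q)$. If $q$ is not zero almost everywhere, then pairing with $\varphi$ gives $\langle q,\varphi\rangle<d\theta^2\langle q,\varphi\rangle$, so $\lambda>\lambda_c$. Thus $\Omega=0$ on $[0,\lambda_c]$.

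Positivity above $\lambda_c$ and the limit at infinity follow from \eqref{eq:lower}. The root is childless with probability at least $e^{-\lambda}$, so $\Omega(\lambda)<1$.

Each $\Omega_j$ is continuous, since the law of the first $j$ generations is continuous in total variation. Applying Lemma \ref{lem:robust} with $\bfm=\bfe^i$ and letting $i\to\infty$ shows that $\Omega_j\to\Omega$ uniformly on $[\lambda_0,\infty)$. This gives continuity above $\lambda_c$. Finally, $\Omega=\inf_j\Omega_j$ is upper semicontinuous and nonnegative, so it is also continuous at its zero $\lambda_c$.
\end{proof}

\subsection{From the tree to the graph}
We use a quantitative form of the usual branching process approximation; compare \cite{BJR}. Balls are rooted induced subgraphs that carry their types.

\begin{lemma}\label{lem:couple}
Consider the model on $N\in[n/2,n]$ nodes with sparsity $\rho$, where $\lambda:=N\rho\le L$. Let $j\le\ell$, let $B_v$ be the ball of radius $j$ about $v$, and let $T$ be the tree up to generation $j$.
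\begin{enumerate}
\item For fixed $k$, both $\E|B_v|^k$ and $\E|T|^k$ are at most $(C_k(1+\lambda))^{jk}=n^{o(1)}$.
\item Up to an error $O(n^{-1/3})$ in total variation, the graph and its types can be generated as follows. Take $B_v=T$. Sample a fresh graph from the model on the other $N-|T|$ nodes. Join these nodes to those of $\partial_j$ independently with probabilities $\rho W$.
\item If $|F(B)|\le C|B|^2$, then $\E\bigl(N^{-1}\sum_vF(B_v)-\E F(T)\bigr)^2=O(n^{-1/7})$, uniformly in $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
The offspring numbers are dominated by binomial or Poisson variables with mean $\lambda$, whose $L^k$ norms are at most $C_k(1+\lambda)$. Minkowski's inequality, applied one generation at a time, gives (1).

For (2), explore breadth first. A node at depth less than $j$ is expanded by revealing its undiscovered neighbors and their types. By (1), at most $n_0:=n^{1/10}$ nodes are discovered, except with probability $O(1/n)$. Given the history, the undiscovered types are independent, with density proportional to $\prod_{u\text{ expanded}}(1-\rho W(Z_u,\cdot))$ relative to $\pi$. This density is $1+O(n_0\rho)$.

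The children of the next node thus form a binomial process whose intensity differs from that of the tree by total mass $O((1+\lambda)n_0\rho)$. Poisson approximation costs a further $N\rho^2$. Over the whole exploration these errors sum to $O((1+\lambda)n_0^2\rho)$, which also bounds the chance of an extra edge inside the ball. At the end, replacing the law of all undiscovered types by $\pi$ costs $O(\sqrt N n_0\rho)$, by subadditivity of the squared Hellinger distance. All these errors are $O(n^{-1/3})$, and pairs with no expanded endpoint have not been examined. This proves (2).

The same exploration, started from two nodes, couples their balls to two independent trees with error $O(n^{-1/3})$. By (1) and Cauchy--Schwarz, $\E F(B_v)$ and $\E F(B_v)F(B_w)$ for $v\neq w$ are within $n^{-1/6+o(1)}$ of $\E F(T)$ and $(\E F(T))^2$. Expanding the square gives (3).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
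Passing to subsequences, assume that $n\rho_n\to\lambda\in[0,\infty]$. The case $\lambda=\infty$ is trivial by Proposition \ref{prop:Omega}, so let $\lambda<\infty$ and fix $j\ge1$. If the ball $B_v$ of radius $j$ is a tree, let $m_v$ be the broadcast posterior mean of $\sigma_v$ given the labels at distance $j$. Otherwise let $m_v=0$.

Let $I$ be the set of nodes at distance less than $j$ from $v$. Let $\mathcal G_v$ be generated by $G$, the positions, the randomness of the estimator, and the labels outside $I$. Given $\mathcal G_v$, the law of the labels in $I$ is proportional to
\[
\prod_{\text{edges }uw\text{ meeting }I}(1+\theta\sigma_u\sigma_w)\prod_{\text{non-edges }uw\text{ meeting }I}\bigl(1-\rho_nW(Z_u,Z_w)\bigr).
\]
When $B_v$ is a tree, which holds a.a.s., the first product gives the broadcast posterior. Up to a term that does not depend on the labels in $I$, the logarithm of the second product is
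\[
-\rho_n\frac{a-b}2\sum_{u\in I}\sigma_u\sum_{w\notin B_v}K(X_u,X_w)\sigma_w+O(|B_v|^2/n).
\]
By Hoeffding's inequality, $\max_u|\sum_{w\le n}K(X_u,X_w)\sigma_w|\le n^{2/3}$ a.a.s. As $|B_v|=\OP(1)$, the last display is $\oP(1)$ uniformly in the labels in $I$. Hence $\E|\E[\sigma_v\mid\mathcal G_v]-m_v|\to0$.

Two given nodes $v\ne w$ are a.a.s.\ at distance greater than $2j$. On that event, $\tilde\sigma_v$, $m_v$ and $\tilde\sigma_w(\sigma_w-m_w)$ are $\mathcal G_v$-measurable. So $\E[\tilde\sigma_v(\sigma_v-m_v)\tilde\sigma_w(\sigma_w-m_w)]\to0$ uniformly in $v\neq w$, and $n^{-1}\sum_v\tilde\sigma_v(\sigma_v-m_v)\to0$ in $L^2$. By Lemma \ref{lem:couple}(3),
\[
\ov(\tilde\sigma)\le\frac1n\sum_v|m_v|+\oP(1)=\Omega_j(\lambda)+\oP(1).
\]
Let $j\to\infty$ and use the continuity of $\Omega$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proofthm}

We first show that summing $\hat u$ over the neighbors of a fresh node gives, up to scale and sign, an almost unbiased estimate of $\psi$ at that node. We then show that the refinement step turns such estimates into boundary observations covered by Lemma \ref{lem:robust}.

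\subsection{Preliminaries}\label{sec:prelim}
In Sections \ref{sec:prelim} and \ref{sec:spec}, the graph follows the model with sparsity $\rho$, and $U\subseteq V$ is a fixed set of $N\ge n/2$ nodes. We assume that $\lambda:=N\rho\in[\lambda_0,\ln L]$ and put $d=\lambda\alpha$. All estimates are uniform in such $N$ and $\rho$. For $u\in\R^U$, define
\[
\|u\|_N^2:=\frac1N\sum_wu(w)^2,\qquad g_u(z):=\frac1{\alpha N}\sum_{w\in U}W(z,Z_w)u(w).
\]
Then
\begin{equation}\label{eq:sup}
\|g_u\|_\infty\le\frac1{\alpha N}\sum_w|u(w)|\le\alpha^{-1}\|u\|_N.
\end{equation}
If $v\notin U$ and $u$ is chosen without looking at the edges at $v$, then, conditionally on $u$ and the types,
\begin{equation}\label{eq:fresh}
\E(\bA u)_v=d\,g_u(Z_v),\qquad\operatorname{Var}(\bA u)_v\le\lambda\|u\|_N^2.
\end{equation}
Let $\mathcal F_i$ be generated by the types of the nodes outside $H_i$ and the edges between those nodes.

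\begin{lemma}\label{lem:stars}
Let $j\le4$, and let $u_1,\dots,u_j\in\R^U$ be $\mathcal F_i$-measurable. Given $\mathcal F_i$, the count $M_i(u_1,\dots,u_j)$ estimates $d^j\int\prod_kg_{u_k}\dd\pi$ with bias at most $n^{-1+o(1)}\prod_k\|u_k\|_N$ and variance at most $n^{-1+o(1)}\prod_k\|u_k\|_N^2$.
\end{lemma}
\begin{proof}
We use the bounds $\rho\sum_w|u_k(w)|\le\lambda\|u_k\|_N$ and $\rho\sum_w|u_k(w)u_{k'}(w)|\le\lambda\|u_k\|_N\|u_{k'}\|_N$. The conditional mean and the integral differ only by tuples with a repeated node, and these contribute at most $C\rho\lambda^{j-1}\prod_k\|u_k\|_N$.

The $h$ terms indexed by $v\in H_i$ are conditionally independent. The square of one of them is a sum over pairs of tuples, whose coincidences form a partial matching. Each distinct node contributes a factor of at most $\rho$ to the expectation. Apply the second bound to matched entries and the first to the others. This gives a second moment of at most $C\lambda^{2j}\prod_k\|u_k\|_N^2$. Now divide by $h$.
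\end{proof}

We also use two facts about matrices and operators. If $\mathbf X_i$ are independent, centered, symmetric $k\times k$ matrices and $c_k:=4(1+2\lceil\ln2k\rceil)$, then by \cite[Theorem I]{Tro},
\begin{equation}\label{eq:tropp}
\Bigl(\E\Bigl\|\sum_i\mathbf X_i\Bigr\|^2\Bigr)^{1/2}\le\Bigl(c_k\Bigl\|\sum_i\E\mathbf X_i^2\Bigr\|\Bigr)^{1/2}+c_k\Bigl(\E\max_i\|\mathbf X_i\|^2\Bigr)^{1/2}.
\end{equation}
If $P,P'$ are positive semidefinite, then $\|P^{1/2}-P'^{1/2}\|\le\|P-P'\|^{1/2}$ by \cite[Theorem X.1.1]{Bha}. This extends to compact operators by finite-rank approximation.

\subsection{Analysis of the spectral step}\label{sec:spec}
The next lemma is where the condition $d\theta^2>1$ acts on the spectrum.

\begin{lemma}\label{lem:subspace}
We have $\|p\|_N=\OP(1)$ and $\|g_p-\varphi\|_2=\OP(L^{-20})$. Moreover, there is $\zeta^*\in\R^{k_1}$ with $|\zeta^*|=\OP(1)$ and $\|g_{u(\zeta^*)}-\psi\|_2=\OP(L^{-1})$.
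\end{lemma}
\begin{proof}
Let $p^*:=d^{-\ell}\bD\mathbf 1$ and $u^*:=\theta^{-1}(d\theta)^{-\ell}\bD\,(\psi(Z_w))_{w\in U}$. Their entries at $v$ are functions of the ball $B_v$ of radius $\ell$, bounded by $C|B_v|$. Lemmas \ref{lem:moments} and \ref{lem:couple}(3) give $\|p^*\|_N+\|u^*\|_N=\OP(1)$.

Apply Lemma \ref{lem:couple}(3) to $W(z,Z_v)u^*(v)$ and to $W(z,Z_v)p^*(v)$, and integrate over $z$. This yields
\[
\|g_{u^*}-\psi\|_2+\|g_{p^*}-\alpha^{-\ell-1}\bbA^{\ell+1}1\|_2=\OP(n^{-1/14}).
\]
Likewise, the average entry of $p^*$ is $\int\alpha^{-\ell}\bbA^\ell1\dd\pi+\OP(n^{-1/14})$. Since $e^{-c\ell}$ is smaller than any fixed power of $1/L$, \eqref{eq:gap} shows that $g_{p^*}$ and this average are within $\OP(L^{-20})$ of $\varphi/\chi$ and $1/\chi$. Dividing proves the claims about $p$.

The quantity $\|\bD\|_F^2$ is at most the number of directed paths of length $\ell$. Hence $\E\|\bD\|_F^2\le N\langle1,(\lambda\bbA)^\ell1\rangle\le Nd^\ell$. Every eigenvalue not selected in $\bY$ has modulus at most $\|\bD\|_F/\sqrt{k_1}=\OP(L^{7/2}d^{\ell/2})$. Consequently,
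\[
\|u^*-\bY\bY^\top u^*\|_N=\OP\bigl(L^{7/2}(d\theta^2)^{-\ell/2}\bigr)=\OP(L^{-1}).
\]
Take $\zeta^*:=\bY^\top u^*/\sqrt N$, so that $|\zeta^*|\le\|u^*\|_N$. The vector $u(\zeta^*)$ is obtained from $\bY\bY^\top u^*$ by zeroing at most $k_1L^5\le2N/L^2$ entries. By the first inequality in \eqref{eq:sup} and Cauchy--Schwarz, this changes the associated function by at most $CL^{-1}\|u^*\|_N$.
\end{proof}

\begin{lemma}\label{lem:grid}
There is $\zeta^\circ\in\Gamma$ with $|\zeta^\circ|=\OP(1)$ and $\|g_{u(\zeta^\circ)}-\psi\|_2=\OP(L^{-1/4})$.
\end{lemma}
\begin{proof}
Condition on $\mathcal F_1$, and define $Q(\zeta,\zeta'):=\int g_{u(\zeta)}g_{u(\zeta')}\dd\pi$. Since $\|\bar\bY\|\le1$, we have $\|u(\zeta)\|_N\le|\zeta|$ and
\[
\operatorname{tr}Q=\frac1{\alpha^2N}\int\bigl|\bar\bY^\top(W(z,Z_w))_{w\in U}\bigr|^2\dd\pi(z)\le\alpha^{-2}.
\]
Let $y_w$ be the rows of $\bar\bY$, written as column vectors, and let $\Delta_v$ be the number of neighbors of $v$ in $U$. The matrix of $\hat Q$ is the average over $v\in H_1$ of the independent matrices $\Xi_v:=N\sum_{w\ne w'}\bA_{v,w}\bA_{v,w'}y_wy_{w'}^\top$. As $|y_w|^2\le L^{-5}$,
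\[
\|\Xi_v\|\le NL^{-5}\Delta_v^2,\qquad|\Xi_v\zeta|^2\le N^2L^{-5}\Delta_v^3\sum_w\bA_{v,w}(y_w^\top\zeta)^2.
\]
Since $\E[\bA_{v,w}\Delta_v^3]\le C\rho\lambda^3$, we get $\|\E\Xi_v^2\|\le CNL^{-5}\lambda^4$. Also $\mathbb P(\Delta_v\ge L)\le\lambda^L/L!\le n^{-10}$ for large $n$, so $\E\max_v\Delta_v^4\le CL^4$. Now \eqref{eq:tropp} and $N/h\le L$ give $\|\hat Q-\E\hat Q\|=\OP(\lambda^2L^{-3/2}+L^{-1})$. With the bias bound of Lemma \ref{lem:stars}, this shows that
\[
\|d^{-2}\hat Q-Q\|=\OP(L^{-1}).
\]

Let $E$ be the span of $\Gamma$. The form $Q$ is positive semidefinite, so its $(k_2+1)$st eigenvalue is at most $\alpha^{-2}/k_2$. By Weyl's inequality, $\|g_{u(\zeta)}\|_2^2=Q(\zeta,\zeta)\le\OP(L^{-1/2})|\zeta|^2$ uniformly over $\zeta\perp E$. Projecting $\zeta^*$ onto $E$ thus changes the associated function by $\OP(L^{-1/4})$ in $L^2$. As $|\zeta^*|\le L$ a.a.s., rounding the projection to $\Gamma$ moves it by at most $\sqrt{k_2}/L$, which is negligible by \eqref{eq:sup}.
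\end{proof}

Let $\epsilon\in\{\pm1\}$ be a sign that minimizes $\|\epsilon g_{\hat u}-\psi\|_2$.

\begin{lemma}\label{lem:spec}
The output of Algorithm \ref{alg:spec} satisfies $\|\hat u\|_N=\OP(1)$ and
\begin{equation}\label{eq:errors}
\|\epsilon g_{\hat u}-\psi\|_2+|\hat d/d-1|+|\hat\chi-\chi|+|\hat\theta-\theta|=\OP(L^{-1/4}).
\end{equation}
\end{lemma}
\begin{proof}
\emph{The value of $J$.} Lemmas \ref{lem:stars} and \ref{lem:subspace} show that $\hat d/d-1$ and $\hat\chi-\chi$ are $\OP(L^{-20})$. The set $\Gamma$ is $\mathcal F_2$-measurable and has $n^{o(1)}$ elements, each of norm at most $L^2$. By Lemma \ref{lem:stars}, Chebyshev's inequality and a union bound, all star counts in step (4) are simultaneously within $\OP(n^{-1/4})$ of their integrals. Replacing $g_p$ by $\varphi$ and $\hat d$ by $d$ costs $\OP(L^8L^{-20})$. Therefore
\[
\max_{\zeta\in\Gamma}|\hat J(u(\zeta))-J(g_{u(\zeta)})|=\OP(L^{-1}).
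\]
Since $g^2-\varphi^2=(g-\psi)(g+\psi)$ and $\int\psi\dd\pi=0$, Lemma \ref{lem:grid} and \eqref{eq:sup} give $J(g_{u(\zeta^\circ)})=\OP(L^{-1/2})$. Comparing $\hat\zeta$ with $\zeta^\circ$, we obtain
\[
J(g_{\hat u})+L^{-1/2}|\hat\zeta|^2=\OP(L^{-1/2}).
\]
In particular, $\|\hat u\|_N=\OP(1)$.

\emph{Passing to a continuous function.} The function $g_{\hat u}$ need not be continuous. Consider the operator $\mathbb S:u\mapsto\alpha g_u$ from $(\R^U,\|\cdot\|_N)$ to $L^2(\pi)$. The kernel of $\mathbb S\mathbb S^*$ is $N^{-1}\sum_wW(z,Z_w)W(Z_w,z')$, so $\E\|\mathbb S\mathbb S^*-\bbA^2\|_{\mathrm{HS}}^2\le1/N$. Hence $\|(\mathbb S\mathbb S^*)^{1/2}-|\bbA|\|=\OP(n^{-1/4})$.

By polar decomposition, $\mathbb S\hat u=(\mathbb S\mathbb S^*)^{1/2}f$ for some $f$ with $\|f\|_2\le\|\hat u\|_N$. Put $g:=\alpha^{-1}\bbA(\operatorname{sign}(\bbA)f)=\alpha^{-1}|\bbA|f$. Then $\|g-g_{\hat u}\|_2=\OP(n^{-1/4})$. Both functions have supremum norm $\OP(1)$, so $J(g)=\OP(L^{-1/2})$.

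\emph{Identifying the function.} Fix $C_0$. On the event $\|\hat u\|_N\le C_0$, the function $g$ belongs to a fixed bounded and equicontinuous family. By the Arzel\`a--Ascoli theorem and \eqref{eq:zeros}, each member of this family with sufficiently small $J$ satisfies $\|\epsilon'g-\psi\|_\infty\le\min\varphi$ for some sign $\epsilon'$. Then $|\epsilon'g+\psi|\ge\min\varphi$ everywhere, and so
\[
\|\epsilon'g-\psi\|_2^2\le J(g)/(\min\varphi)^2.
\]
As $C_0$ is arbitrary, this bounds the first term of \eqref{eq:errors}.

\emph{The estimate of $\theta$.} Condition on $\mathcal F_3$. By \eqref{eq:fresh}, the sum in step (5) has mean $h(h-1)\rho d^2\langle g_{\hat u},\bbA g_{\hat u}\rangle$. Terms indexed by disjoint pairs are independent, so its variance is at most $C(h^2\rho+h^3\rho^2)\lambda^4\|\hat u\|_N^4\le n^{1+o(1)}\|\hat u\|_N^4$. Since $\langle g_{\hat u},\bbA g_{\hat u}\rangle=\alpha\theta\chi+\OP(L^{-1/4})$ and $N\rho\alpha=d$, the bound on $\hat\theta$ follows.
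\end{proof}

\subsection{Proof of the optimality guarantee}
The signal in $(\bA\hat u)_y$ has a strength $\varphi(X_y)$ that the algorithm does not know. Summing over $t$ generations removes this dependence, by the second bound in \eqref{eq:mom2}. This is why the refinement needs no positions.

\begin{lemma}\label{lem:refine}
Suppose that steps \textup{(2)--(4)} of Algorithm \ref{alg:main} are run on a graph from the model with sparsity $\rho$, where $\lambda:=|V|\rho$ satisfies $\liminf\lambda>\lambda_c$ and $\lambda=O(r)$. Let $\epsilon_0$ be the sign associated with $\hat u^0$. Then $\E[\epsilon_0\hat\sigma_v\sigma_v]\ge\Omega(\lambda)-o(1)$, uniformly in $v\in V$.
\end{lemma}
\begin{proof}
Choose $\lambda_0$ strictly between $\lambda_c$ and $\liminf\lambda$, and put $d=\lambda\alpha$. The choice of $r$ and $t$ gives
\begin{equation}\label{eq:scales}
(C\lambda)^{r+t}=L^{o(1)},\qquad r\lambda^re^{-ct}\to0.
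\end{equation}
By Lemma \ref{lem:couple}(2), applied to $G[V]$, we may replace $B$ by the tree $T$ of depth $r+t$ at a cost $o(1)$. Let $G'$ be the typed graph on $(V\setminus B)\cup H_1\cup H_2\cup H_3$, with its nodes numbered in increasing order. Given $|T|$, it follows the model and is independent of $T$. The edges from $\partial_{r+t}$ to $V\setminus B$ are sampled last.

The run in step (3a) has $N=|V|-|T|$, with $d':=N\rho\alpha$ in place of $d$. Let $\epsilon$ be its sign. Let $\mathcal E$ be the event that $|T|\le L^{1/20}$, that $\|\hat u\|_N\le r$, and that the left side of \eqref{eq:errors} for this run is at most $L^{-1/5}$. This event is determined by $|T|$ and $G'$. It holds a.a.s.\ by \eqref{eq:scales} and Lemmas \ref{lem:couple}(1) and \ref{lem:spec}.

\emph{Step 1: the boundary statistics.} Put $\gamma:=\chi(d\theta)^{-t}$, and for $w\in\partial_r$ let
\[
S_w^*:=\gamma\sum_{y\in\partial(w)}\sigma_y,\qquad S_w':=(d\theta)^{-t}\sum_{y\in\partial(w)}\frac{\epsilon(\bA\hat u)_y}{d'}.
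\]
Then $(d\theta)^t(S_w'-S_w^*)$ equals
\[
\sum_{y\in\partial(w)}\epsilon\Bigl(\frac{(\bA\hat u)_y}{d'}-g_{\hat u}(Z_y)\Bigr)
+\sum_{y\in\partial(w)}(\epsilon g_{\hat u}-\psi)(Z_y)
+\sum_{y\in\partial(w)}(\psi-\chi s)(Z_y).
\]
We bound the contributions of these three sums to $\E[\mathbf 1_{\mathcal E}\sum_w|S'_w-S^*_w|]$, using $\E|\partial_r|\le\lambda^r$.

Given $T$ and $G'$, the first sum has independent centered terms, each of variance at most $Cr^2$ on $\mathcal E$, by \eqref{eq:fresh}. Given the first $r$ generations, $|\partial(w)|$ has mean at most $Cd^t$. So the first contribution is at most $Cr\lambda^r(d\theta^2)^{-t/2}$. The third is at most $C\lambda^re^{-ct}$, by \eqref{eq:mom2}.

For the second, realize $G'$ by sampling one graph for each possible value $k$ of $|T|$, independently of $T$. Let $f_k:=|\epsilon g_{\hat u}-\psi|$ for the $k$th graph if this function has $L^2$ norm at most $L^{-1/5}$, and let $f_k:=0$ otherwise. As $|d\theta|>1$, the contribution is at most
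\[
\sum_{k\le L^{1/20}}\E S_{r+t}(f_k)\le L^{1/20}\lambda^{r+t}L^{-1/5}.
\]

All three bounds tend to zero by \eqref{eq:scales}. On $\mathcal E$ we also have $\epsilon\hat S_w=(1+O(tL^{-1/5}))S_w'$ and $\sum_w|S^*_w|\le\chi L^{1/20}$. Hence
\begin{equation}\label{eq:close}
\sum_{w\in\partial_r}|\epsilon\hat S_w-S_w^*|\to0\quad\text{in probability}.
\end{equation}

\emph{Step 2: the decision rule.} The total variation distance between two unit-variance Gaussians is at most the distance between their means. By \eqref{eq:close}, we may thus replace $\epsilon\xi$ by $\xi^*:=(S^*_w+\mathcal N_w)_{w\in\partial_r}$ at a cost $o(1)$. The rule in step (3c) is odd in $\xi$, apart from the fair coin. So, up to this cost, $\epsilon\check\sigma_v$ is the result of applying the rule to $\xi^*$.

Given $G'$ and the shape of $T$, the labels and $\xi^*$ have law $\mathbb Q_{\theta,\gamma}$. On $\mathcal E$, the total variation distance from this law to $\mathbb Q_{\hat\theta,\hat\gamma}$ is at most
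\[
|T|\bigl(|\hat\theta-\theta|+|\hat\gamma-\gamma|\bigr)\le CtL^{1/20-1/5}\to0.
\]
A rule that is optimal under one of these laws is within $o(1)$ of optimal under the other. Therefore
\begin{equation}\label{eq:bayes}
\E[\epsilon\check\sigma_v\sigma_v]\ge\E\bigl|\E[\sigma_v\mid\text{shape of }T,\ \xi^*]\bigr|-o(1).
\end{equation}

\emph{Step 3: comparison with a perfect boundary.} Given the shape, the positions are independent of the labels and $\xi^*$. We can therefore add them to the conditioning in \eqref{eq:bayes}. The expectation then becomes $\int\E|(\Phi^r\bfm)_x|\dd\mu(x)$. Here $m_x$ is the message for a root at $x$ when one observes the shape and positions of $t$ generations, together with $F:=\gamma S_t(s)+\mathcal N$.

Lemma \ref{lem:moments} gives $\E[\sigma_oF]=\varphi(x)+o(1)$ and $\E F^2\le C$, uniformly in $x$. So $\inf_x\E|m_x|\ge c$ by \eqref{eq:CS}. Since $r\to\infty$, Lemma \ref{lem:robust} yields $\E[\epsilon\check\sigma_v\sigma_v]\ge\Omega(\lambda)-o(1)$.

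\emph{Step 4: the signs.} In the original graph, $\hat u^0$ and $\hat u$ are $\mathcal F_3$-measurable. Apply Lemma \ref{lem:stars} with $U=V$, noting that extending $\hat u$ by zero multiplies $g_{\hat u}$ by $N/|V|=1-\oP(1)$. Together with Lemma \ref{lem:spec}, this gives $d^{-2}M_3(\hat u^0,\hat u)=\epsilon_0\epsilon\chi+\oP(1)$. Hence $\epsilon_0\hat\sigma_v=\epsilon\check\sigma_v$ a.a.s.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The running time was bounded in Remark \ref{rem:time}. For (a), pass to a subsequence along which $n\rho_n\to\lambda_\infty\in[0,\infty]$, and put $\Omega(\infty):=1$. By Proposition \ref{prop:Omega}, it suffices to show that $\ov(\hat\sigma)\to\Omega(\lambda_\infty)$ in probability. If $\lambda_\infty\le\lambda_c$, this follows from Proposition \ref{prop:upper}.

Let $\lambda_\infty>\lambda_c$, and put $\bar W:=\iint W\dd\pi\dd\pi>0$. The number of edges in $G[H_0]$ has mean $\binom h2\rho_n\bar W$ and variance $O(h^2\rho_n+h^3\rho_n^2)$. So $\hat\rho=(1+\oP(1))\rho_n\bar W$. Given $G[H_0]$, the thinned graph follows the model with a sparsity $\rho$ that satisfies
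\[
|V|\rho=(1+\oP(1))\min\{n\rho_n,\ r/\bar W\}.
\]
Outside an event of vanishing probability, this quantity is $O(r)$ and tends to $\lambda_\infty$. Apply Lemma \ref{lem:refine} conditionally on $G[H_0]$. Since $|V|=n-o(n)$,
\[
\E\ov(\hat\sigma)\ge\frac1n\sum_{v\le n}\E[\epsilon_0\hat\sigma_v\sigma_v]\ge\Omega(\lambda_\infty)-o(1).
\]
On the other hand, $\E(\ov(\hat\sigma)-\Omega(\lambda_\infty))_+\to0$ by Proposition \ref{prop:upper}. The two bounds give convergence in $L^1$, which proves (a). Parts (b) and (c) follow from (a) and Propositions \ref{prop:Omega} and \ref{prop:upper}.
\end{proof}

\section{Conclusion}
In the two-community block latent-space model, not knowing the geometry costs nothing in asymptotic accuracy, either statistically or computationally. The geometry affects the optimal overlap only through the shape of the limiting tree, and it affects the weak recovery threshold only through $\kappa_*$. We have not treated exact recovery, more than two communities, or kernels that vary with $n$. It would also be useful to find a simpler algorithm with the same guarantee.

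\end{document}
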